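\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Acal}{{\mathcal A}}
\newcommand{\Ccal}{{\mathcal C}}
\newcommand{\Ecal}{{\mathcal E}}
\newcommand{\Qcal}{{\mathcal Q}}
\newcommand{\Ucal}{{\mathcal U}}
\newcommand{\Xcal}{{\mathcal X}}
\newcommand{\VC}{\mathrm{VCdim}}
\newcommand{\cov}{\mathrm{cov}({\mathcal N})}
\newcommand{\non}{\mathrm{non}({\mathcal N})}
\newcommand{\cont}{\mathfrak{c}}
\newcommand{\Prin}{{\textstyle\Pr_*}}

\title{Notes on When ERM Fails with Probability One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A finite Vapnik-Chervonenkis dimension guarantees the success of empirical risk minimization (ERM), provided that certain sets of samples are measurable. This proviso cannot be ignored. Assuming the continuum hypothesis, Ben-David \cite{BD} presents a class of measurable subsets of $[0,1]$, of VC dimension 1, on which an ERM rule has error 1 with probability 1. De Arruda Campos, Fernandes and Rodrigues \cite{CFR} recently dispensed with the continuum hypothesis, but obtained failure only with \emph{outer} probability 1.

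This note finds the exact hypothesis for failure with probability 1, in every dimension. In dimension 1, such an example exists if and only if $[0,1]$ is the union of a chain of null sets. In dimension $d$, it exists if and only if there is a class of null sets of VC dimension at most $d$ such that every finite subset of $[0,1]$ lies in one of its members. There is no middle ground. When the condition is false, every ERM rule for every class of dimension at most $d$ obeys a realizable PAC bound in inner probability, with only the individual concepts assumed measurable. A second dichotomy settles agnostic learning and uniform convergence, with the optimal sample complexity.

It follows that the least dimension in which ERM can fail with probability 1 may consistently be any of $1,2,3,\ldots$, and that consistently there is no such dimension. In particular, outer probability cannot be replaced by probability in the theorem of \cite{CFR}, even if an arbitrary finite dimension is allowed.
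\end{abstract}

\section{Preliminaries: VC dimension and null sets}

We work in ZFC, and $d$ always denotes a positive integer. Sets are identified with their indicator functions.

\begin{definition}[\cite{VC}]
The \emph{traces} of a class $H\subseteq 2^{\Xcal}$ on a set $A\subseteq\Xcal$ are the sets $h\cap A$, for $h\in H$. The class \emph{shatters} $A$ if all subsets of $A$ are traces. Its \emph{VC dimension}, $\VC(H)$, is the supremum of the sizes of the finite sets that it shatters.
\end{definition}

The next claim is immediate from the definition.

\begin{claim}\label{claim_ops}
None of the following operations increases the VC dimension: passing to a subclass, intersecting every member with a fixed set, taking the symmetric difference of every member with a fixed set, and taking preimages under a fixed map.
\end{claim}

We use two standard facts about a class $H$ with $\VC(H)\le d$. By Sauer's lemma \cite{Sauer}, it has at most $\sum_{i\le d}\binom ni\le (n+1)^d$ traces on any $n$ points. By Assouad's bound \cite{Assouad}, the \emph{dual class}, whose members are the sets $\{h\in H: x\in h\}$ for $x\in\Xcal$, has VC dimension less than $2^{d+1}$.

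Let $U$ be the Lebesgue measure on $[0,1]$. A \emph{null set} is a subset of $[0,1]$ of measure zero, and a \emph{chain} is a family linearly ordered by inclusion. We write $\cont=2^{\aleph_0}$, $\non$ for the least size of a non-null set, and $\cov$ for the least number of null sets covering $[0,1]$. The $n$-th successor of a cardinal $\theta$ is $\theta^{+n}$. A \emph{Sierpi\'nski set} is an uncountable subset of $[0,1]$ whose intersection with every null set is countable.

\begin{definition}
A set $T\subseteq[0,1]$ is \emph{$d$-thin} if there is a class $G$ of null sets, with $\VC(G)\le d$, such that every finite subset of $T$ is contained in a member of $G$. We call $G$ a \emph{witness} for $T$.
\end{definition}

\section{The structure of thin sets}

We start with dimension 1, where thinness can be expressed without the VC dimension. The reason is the tree structure of such classes \cite{BD}, of which we need only a small part.

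\begin{theorem}\label{thm_chain}
For $T\subseteq[0,1]$, the following are equivalent:
\begin{enumerate}
\item $T$ is $1$-thin.
\item $T$ is the union of a chain of null sets.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{1 implies 2:} Let $G$ be a witness. By Claim \ref{claim_ops} we may assume that its members are subsets of $T$. Fix $g_0\in G$. The sets $g\cup g_0$, for $g\in G$, are null and their union is $T$. If two of them were incomparable, there would be points $x\in g\setminus(g'\cup g_0)$ and $y\in g'\setminus(g\cup g_0)$. Then $g_0,g,g'$ and a member of $G$ containing $\{x,y\}$ would shatter $\{x,y\}$.

\noindent\textbf{2 implies 1:} A chain shatters no pair, and every finite subset of the union of a nonempty chain lies in one of its members.
\end{proof}

Whether the real line is such a union is the subject of \cite{GHV}. It is one, for example, when $\non=\cont$, as the initial segments of a well ordering of type $\cont$ show.

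The next theorem gives a sufficient condition and an obstruction in every dimension. Its ideas are not new. They go back to Kuratowski's free set theorem \cite{Kuratowski}, and are applied to the VC dimension of families covering all finite sets by Bays, Ben-Neria, Kaplan and Simon \cite{BBKS} and by Ben-Neria, Kaplan and Peterzil \cite{BKP}. The hypothesis of part 2 is a form of Shipman's cardinal condition \cite{Shipman}. We include the short proofs.

\begin{theorem}\label{thm_cardinals}
\begin{enumerate}
\item If $\cov\le\aleph_d$, then $[0,1]$ is $d$-thin. If $\cont\le\aleph_d$, it has a witness made of countable sets.
\item Let $Y_0,\ldots,Y_d\subseteq T\subseteq[0,1]$. Suppose that $Y_0$ is not null and that, for $1\le i\le d$, the set $Y_i$ cannot be covered by $|Y_0\cup\dots\cup Y_{i-1}|$ null sets. Then $T$ is not $d$-thin.
\item If there is a Sierpi\'nski set of size at least $\aleph_{d+1}$, then $[0,1]$ is not a finite union of $d$-thin sets.
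\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Part 1:} We first show, by induction on $d$, that a set $W$ of size at most $\aleph_d$ admits a map $f$ from its $d$-element subsets to its countable subsets such that
\[
\text{every $A\subseteq W$ of size $d+1$ has an element $a$ with } a\in f(A\setminus\{a\}).
\]
Well order $W$ so that each set $W_w=\{v: v<w\}$ has size at most $\aleph_{d-1}$. For $d=1$, put $f(\{w\})=W_w$. For $d>1$, let $f_w$ be a map for $W_w$ given by the induction hypothesis, and put $f(s)=f_w(s\setminus\{w\})$, where $w=\max s$. Given $A$ with maximum $w$, the property of $f_w$ applied to $A\setminus\{w\}$ provides $a$.

Let $G_0$ consist of the countable subsets of $W$ that are closed under $f$. Closing a finite set under $f$ in $\omega$ steps gives a member of $G_0$. Also $\VC(G_0)\le d$, since for $A$ and $a$ as above, $A\setminus\{a\}$ is not a trace on $A$.

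If $\cont\le\aleph_d$, take $W=[0,1]$. If $\cov\le\aleph_d$, let $(N_w)_{w\in W}$ be a cover of $[0,1]$ by null sets, and choose $\pi:[0,1]\to W$ with $x\in N_{\pi(x)}$. Preimages of countable sets under $\pi$ are null, so $\{\pi^{-1}(g): g\in G_0\}$ is a witness.

\noindent\textbf{Part 2:} Suppose that $G$ is a witness for $T$, and for each finite $s\subseteq T$ fix $g(s)\in G$ containing $s$. Choose $y_d,y_{d-1},\ldots,y_0$, in this order, so that $y_i\in Y_i$ and
\[
y_i\notin g(s)\quad\text{for every finite } s\subseteq Y_0\cup\dots\cup Y_{i-1}\cup\{y_{i+1},\ldots,y_d\}.
\]
This is possible: there are at most $|Y_0\cup\dots\cup Y_{i-1}|$ null sets to avoid when $i\ge1$, and finitely many when $i=0$. Now $y_i\notin g(s)$ whenever $s\subseteq\{y_j: j\ne i\}$. Hence the points $y_i$ are distinct, and $g(s)\cap\{y_0,\ldots,y_d\}=s$ for every $s\subseteq\{y_0,\ldots,y_d\}$. This contradicts $\VC(G)\le d$.

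\noindent\textbf{Part 3:} If finitely many sets cover $[0,1]$, then one of them, $T$, contains $\aleph_{d+1}$ points of the Sierpi\'nski set $Y$. Choose $Y_i\subseteq T\cap Y$ of size $\aleph_{i+1}$, for $0\le i\le d$. Since $\aleph_i$ null sets cover at most $\aleph_i$ points of $Y$, part 2 applies to $T$.
\end{proof}

\subsection{A compactness property of thinness}

Thinness asks for sets of measure zero that handle all finite sets. The following lemma shows that it suffices to approach both requirements along a sequence of unrelated classes. This is what will let us derive thinness from a failure of ERM.

\begin{lemma}\label{lem_limit}
Fix $r\ge1$. For $n\ge1$ and $1\le j\le r$, let $G_n^j$ be a nonempty class of Lebesgue measurable subsets of $[0,1]$, each of measure at most $2^{-n}$, with $\VC(G^j_n)\le d$. Suppose that for every $n$ and every $F\subseteq[0,1]$ with $|F|\le n$, there are $g^j\in G_n^j$ such that $F\subseteq g^1\cup\dots\cup g^r$. Then $[0,1]$ is the union of $r$ sets that are $d$-thin.
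\end{lemma}

\begin{proof}
Fix a nonprincipal ultrafilter $\Ucal$ on the positive integers. Let $G^j$ consist of all the sets
\[
\lim\nolimits_{\Ucal} g_n=\big\{x: \{n: x\in g_n\}\in\Ucal\big\},\qquad\text{where } g_n\in G_n^j \text{ for all } n.
\]
Every point of such a limit lies in infinitely many $g_n$, so the limit is null by the Borel-Cantelli lemma. On a finite set $A$, the limit has the same trace as $g_n$ for $\Ucal$-almost all $n$. If $G^j$ shatters $A$, then finitely many of its members do so, and hence some $G_n^j$ shatters $A$. Thus $\VC(G^j)\le d$.

Let $F\subseteq[0,1]$ be finite. Choose $g_n^j\in G_n^j$ so that $F\subseteq\bigcup_j g_n^j$ for all $n\ge|F|$. For each $x\in F$ there is a $j$ with $\{n: x\in g_n^j\}\in\Ucal$. Therefore $F\subseteq\bigcup_j\lim_\Ucal g_n^j$.

Let $C_F$ be the set of colorings $c:[0,1]\to\{1,\ldots,r\}$ such that, for every $j$, the set $F\cap c^{-1}(j)$ is contained in a member of $G^j$. We have just seen that $C_F$ is nonempty. It is closed in the compact space $\{1,\ldots,r\}^{[0,1]}$, and $C_{F\cup F'}\subseteq C_F\cap C_{F'}$. So some coloring $c$ belongs to every $C_F$, and $G^j$ is a witness for $c^{-1}(j)$.
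\end{proof}

\section{Thinness decides whether ERM can fail}

\subsection{Further preliminaries}

\noindent\textbf{Distributions and samples:} All domains are standard Borel spaces and all distributions are Borel probability measures. \emph{Measurable} refers to the completion of the distribution at hand. For a distribution $P$ on $\Xcal\times\{0,1\}$, the error of $h$ is $L_P(h)=P(E_h)$, where $E_h=\{(x,y): h(x)\ne y\}$. For a sample $S\in(\Xcal\times\{0,1\})^m$, the empirical error $L_S(h)$ is the fraction of the $m$ entries of $S$ that lie in $E_h$. An \emph{ERM rule} for $H$ is any function $\Acal$ that maps each sample $S$ to a minimizer of $L_S$ in $H$.

\begin{definition}
A \emph{problem of dimension at most $d$} is a pair $(H,P)$, where $P$ is a distribution on $\Xcal\times\{0,1\}$ and $H\subseteq 2^\Xcal$ is a nonempty class with $\VC(H)\le d$, each member of which is measurable for the marginal of $P$ on $\Xcal$. It is \emph{realizable} if $L_P(t)=0$ for some $t\in H$.
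\end{definition}

Nothing is assumed about $H$ as a whole, so the set of samples on which a rule fails need not be measurable. The \emph{inner probability} of a set $R$ of samples of size $m$ is
\[
\Prin[R]=\sup\{P^m(B): B\subseteq R,\ B\text{ Borel}\}.
\]
The \emph{outer probability} is the corresponding infimum over Borel supersets. Both equal $P^m(R)$ when $R$ is measurable.

For finitely supported distributions these issues do not arise, and the classical bounds hold for all classes. Part 1 below is from \cite{BEHW}, and part 2 is the sharp form of the theorem of \cite{VC} that follows from \cite{Talagrand}. We write $S(E)$ for the fraction of the entries of $S$ that lie in $E$.

\begin{theorem}\label{thm_classical}
There is an absolute constant $K$ with the following property. Let $\Ecal\subseteq 2^Z$ have VC dimension at most $d$, let $\nu$ be a finitely supported distribution on $Z$, let $\epsilon,\delta\in(0,1)$, and draw $S\sim\nu^m$.
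\begin{enumerate}
\item If $m\ge \frac{Kd}{\epsilon}\ln\frac{2}{\epsilon\delta}$, then with probability at least $1-\delta$, every $E\in\Ecal$ with $\nu(E)>\epsilon$ has $S(E)>0$.
\item If $m\ge \frac{K}{\epsilon^2}\left(d+\ln\frac1\delta\right)$, then with probability at least $1-\delta$, every $E\in\Ecal$ has $|S(E)-\nu(E)|\le\epsilon$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Known failures:} The following theorem is the one we sharpen. Examples of this kind appear in Durst and Dudley \cite{DD} and in Blumer, Ehrenfeucht, Haussler and Warmuth \cite{BEHW}.

\begin{theorem}[Ben-David \cite{BD}]\label{thm_BD}
Assume the continuum hypothesis. Then there are a class $H$ of Lebesgue measurable subsets of $[0,1]$ with $\VC(H)=1$, a target $t\in H$ and an ERM rule that, on samples of any size drawn from $U$ and labeled by $t$, has error 1 with probability 1.
\end{theorem}

Pestov \cite{Pestov} noted that Martin's axiom suffices for such examples, and asked whether a class of finite VC dimension with a consistent rule that is not PAC can be built in ZFC. The ZFC example of \cite{CFR} is a Borel class of VC dimension 1 with a consistent rule whose error is 1 on a set of samples of outer probability 1. That set is $Y^m$, where $Y$ is a union of a chain of null sets and has full outer measure. No lower bound on its inner probability is obtained there.

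\subsection{The exact hypothesis in every dimension}

Our main result is the following dichotomy.

\begin{theorem}\label{thm_main}
\begin{enumerate}
\item If $[0,1]$ is $d$-thin, then there are a class $H$ of Lebesgue measurable subsets of $[0,1]$ with $\VC(H)\le d$, a target $t\in H$ and an ERM rule whose error with respect to $U$ and $t$ is 1 on \emph{every} sample labeled by $t$.
\item If $[0,1]$ is not $d$-thin, then there is a constant $C_d$ such that for every problem $(H,P)$ of dimension at most $d$, all $\epsilon,\delta\in(0,1)$ and all $m\ge\frac{C_d}{\epsilon}\ln\frac2{\epsilon\delta}$,
\[
\Prin\big[\exists h\in H:\ L_S(h)=0\text{ and }L_P(h)>\epsilon\big]\le\delta .
\]
In particular, if the problem is realizable, then $\Prin[L_P(\Acal(S))>\epsilon]\le\delta$ for every ERM rule $\Acal$.
\end{enumerate}
\end{theorem}

Thus even a mild failure of ERM implies a total one. Suppose that, for some fixed $\epsilon,\delta>0$ and arbitrarily large $m$, some ERM rule for some realizable problem of dimension at most $d$ has error above $\epsilon$ with inner probability above $\delta$. The domain, the class and the distribution may all vary with $m$. Then a single rule, in the same dimension, has error 1 on every sample.

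In the agnostic setting the dividing line is given by finite unions of thin sets.

\begin{theorem}\label{thm_agnostic}
\begin{enumerate}
\item If $[0,1]$ is a finite union of $d$-thin sets, then there are a problem $(H,P)$ of dimension at most $d$, a number $\beta>0$ and Borel sets $B_m$ of samples with $P^m(B_m)\to1$, such that \emph{every} ERM rule satisfies
\[
L_P(\Acal(S))\ge\min_{h\in H}L_P(h)+\beta\qquad\text{for all } S\in B_m.
\]
\item Otherwise, for every problem $(H,P)$ of dimension at most $d$, all $\epsilon,\delta\in(0,1)$ and all $m\ge\frac{4K}{\epsilon^2}\left(d+\ln\frac1\delta\right)$,
\[
\Prin\Big[\sup_{h\in H}|L_S(h)-L_P(h)|>\epsilon\Big]\le\delta .
\]
Here $K$ is the absolute constant of Theorem \ref{thm_classical}. In particular, for every ERM rule, $\Prin[L_P(\Acal(S))>\inf_{h\in H}L_P(h)+2\epsilon]\le\delta$.
\end{enumerate}
\end{theorem}

The work lies in the second parts. The double sample argument cannot be applied to $P$, so we replace $P$ by finitely supported distributions. Call a set $\Ccal$ of finitely supported distributions \emph{rich for $P$} if, for every finite partition of the space into Borel sets, some $\nu\in\Ccal$ agrees with $P$ on all the cells. The proofs rely on two lemmas from the next subsection. Lemma \ref{lem_rich} produces rich sets whose members approximate $P$ on a whole class at once. Lemma \ref{lem_transfer} shows that an upper bound on the probability of a Borel event passes from the members of a convex rich set to $P$.

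\begin{proof}[Proof of Theorem \ref{thm_main}]
\textbf{Part 1:} Let $G$ be a witness for $[0,1]$. Put $t=[0,1]$ and $H=G\cup\{t\}$. The trace of $t$ on a finite set is already a trace of $G$, so $\VC(H)\le d$. On a sample whose labels are all 1, let $\Acal$ return a member of $G$ containing all the sample points. On other samples let it return any minimizer. This is an ERM rule. On every sample labeled by $t$ it returns a null set, whose error is 1.

\noindent\textbf{Part 2:} Let $Z=\Xcal\times\{0,1\}$ and $\Ecal=\{E_h: h\in H\}$. Since $E_h=(h\times\{0,1\})\,\triangle\,(\Xcal\times\{1\})$, the members of $\Ecal$ are measurable, and $\VC(\Ecal)\le d$ by Claim \ref{claim_ops}. Let $k$ be the integer in Lemma \ref{lem_rich}(1), which depends only on $d$. Let $\Ccal$ be the set of finitely supported distributions $\nu$ on $Z$ such that
\[
\nu(E)\ge\frac{P(E)-\epsilon/2}{k}\qquad\text{for all }E\in\Ecal .
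\]
This set is convex, and it is rich for $P$ by that lemma.

Let $B$ be a Borel subset of the event in the statement, and let $\nu\in\Ccal$. For every $S\in B$ there is $E\in\Ecal$ with $S(E)=0$ and $P(E)>\epsilon$, and hence with $\nu(E)>\epsilon/(2k)$. By Theorem \ref{thm_classical}(1), we have $\nu^m(B)\le\delta$ as soon as
\[
m\ge\frac{2kKd}{\epsilon}\ln\frac{4k}{\epsilon\delta}.
\]
This is ensured by taking $C_d=2kKd\,(1+\log_2(2k))$. Lemma \ref{lem_transfer} now gives $P^m(B)\le\delta$. The last assertion follows because, in a realizable problem, an ERM rule has $L_S(\Acal(S))=0$ almost surely.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_agnostic}]
\textbf{Part 1:} Subsets of $d$-thin sets are $d$-thin, so we may partition $[0,1]$ into $d$-thin sets $T_1,\ldots,T_{r-1}$, with witnesses $G_1,\ldots,G_{r-1}$. Pick one member of each witness, and let $T_r$ be their union, which is null. For $j<r$, remove $T_r$ from $T_j$ and intersect all members of $G_j$ with the new $T_j$. Put $G_r=\{\emptyset,T_r\}$. Now $T_1,\ldots,T_r$ partition $[0,1]$, and each $G_j$ is a witness for $T_j$ that consists of subsets of $T_j$ and contains $\emptyset$.

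The class $G=\bigcup_jG_j$ has VC dimension at most $d$. Indeed, a shattered set lies inside a member of $G$, hence inside one $T_j$. On it the other classes contribute only the empty trace, which $G_j$ already has.

Let $\Xcal=[0,1]\cup\{2\}$ and
\[
H=\{\emptyset\}\cup\{g\cup\{2\}: g\in G\}.
\]
On subsets of $[0,1]$, the classes $H$ and $G$ have the same traces. No pair containing 2 is shattered, since every nonempty member of $H$ contains 2. So $\VC(H)\le d$.

Put $\beta=1/(r+2)$. Let $P$ produce $(2,0)$ with probability $\beta$, and otherwise $(x,1)$ with $x\sim U$. Then $L_P(\emptyset)=1-\beta$, and all other members of $H$ have error 1. Consider a sample made of $m_0$ copies of $(2,0)$ and $m_1$ entries from $[0,1]\times\{1\}$. The hypothesis $\emptyset$ makes $m_1$ mistakes. Some $T_j$ contains the points of at least $m_1/r$ entries, so some nonempty $h\in H$ makes at most $m_0+m_1-m_1/r$ mistakes. Let $B_m$ be the Borel set of such samples with $rm_0<m_1$. On $B_m$, no ERM rule returns $\emptyset$. Since $r\beta<1-\beta$, the law of large numbers gives $P^m(B_m)\to1$.

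\noindent\textbf{Part 2:} Take $Z$ and $\Ecal$ as in the previous proof. Let $\Ccal$ be the set of finitely supported distributions $\nu$ with $|\nu(E)-P(E)|\le\epsilon/2$ for all $E\in\Ecal$. It is convex, and it is rich for $P$ by Lemma \ref{lem_rich}(2). Let $B$ be a Borel subset of the event in the statement, and let $\nu\in\Ccal$. Every $S\in B$ has $|S(E)-\nu(E)|>\epsilon/2$ for some $E\in\Ecal$. Hence $\nu^m(B)\le\delta$ by Theorem \ref{thm_classical}(2), and $P^m(B)\le\delta$ by Lemma \ref{lem_transfer}. Outside the event in the statement, every empirical minimizer has error at most $\inf_hL_P(h)+2\epsilon$.
\end{proof}

\subsection{Passing to finitely supported distributions}

In this subsection $(Z,P)$ is a standard Borel space with a distribution. A class $G\subseteq2^Z$ is \emph{$\eta$-small} if $\VC(G)\le d$ and all its members are measurable, of measure at most $\eta$. The first lemma is the only place where the assumptions of non-thinness are used directly. Its second part combines the minimax theorem with a net for the dual class, as in the proofs of $(p,q)$-theorems \cite{AK, Matousek}.

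\begin{lemma}\label{lem_small}
\begin{enumerate}
\item If $[0,1]$ is not $d$-thin, there is an integer $k\ge1$ with the following property. For every $(Z,P)$ and every $2^{-k}$-small class $G$, some finitely supported distribution $\nu$ on $Z$ has $\nu(g)\le1-1/k$ for all $g\in G$.
\item If $[0,1]$ is not a finite union of $d$-thin sets, then for every $\gamma\in(0,1)$ there is $\eta>0$ with the following property. For every $(Z,P)$ and any two $\eta$-small classes $G,G'$, some finitely supported distribution $\nu$ on $Z$ has $\nu(g)\le\gamma$ for all $g\in G\cup G'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every distribution on a standard Borel space is the image of $U$ under a Borel map $\varphi:[0,1]\to Z$. Taking preimages under $\varphi$ turns an $\eta$-small class on $(Z,P)$ into an $\eta$-small class on $([0,1],U)$. Moreover, if some sets cover $\varphi(F)$, then their preimages cover $F$. So Lemma \ref{lem_limit} also applies when, for each $n$, the classes $G^1_n,\ldots,G^r_n$ and the sets $F$ live on some space $(Z_n,P_n)$.

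\noindent\textbf{Part 1:} Suppose that no $k$ works. Then for each $n$ there is a $2^{-n}$-small class $G_n$ on some $(Z_n,P_n)$ such that every finitely supported distribution gives mass greater than $1-1/n$ to a member of $G_n$. Apply this to the uniform distribution on a nonempty set $F$ of at most $n$ points. The member obtained contains $F$. By Lemma \ref{lem_limit} with $r=1$, the interval is $d$-thin.

\noindent\textbf{Part 2:} Suppose that no $\eta$ works for $\gamma$. Then for each $n$ there are $2^{-n}$-small classes $G_n,G'_n$ on some $(Z_n,P_n)$ such that every finitely supported distribution gives mass greater than $\gamma$ to a member of $G_n\cup G'_n$. If one of the two classes is empty, replace it by $\{\emptyset\}$. By Sauer's lemma, each has fewer than $2^{2d+1}$ traces on $2d+2$ points. So their union has VC dimension at most $2d+1$.

Fix a nonempty finite $F\subseteq Z_n$. Let $R$ be the finite set of traces of $G_n\cup G'_n$ on $F$, and put $R_x=\{s\in R: x\in s\}$ for $x\in F$. Every distribution on $F$ gives mass greater than $\gamma$ to some $s\in R$. By the minimax theorem for finite games, some distribution $Q$ on $R$ has $Q(R_x)\ge\gamma$ for all $x\in F$. By Assouad's bound, the class $\{R_x: x\in F\}$ has VC dimension less than $2^{2d+2}$. Apply Theorem \ref{thm_classical}(1) to it, with the distribution $Q$, $\epsilon=\gamma/2$ and $\delta=1/2$. We get a sequence of $r$ members of $R$ that meets every $R_x$, where $r$ depends only on $d$ and $\gamma$.

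Hence $F$ is covered by $r$ members of $G_n$ together with $r$ members of $G'_n$, repetitions allowed. By Lemma \ref{lem_limit}, the interval is a union of $2r$ sets that are $d$-thin.
\end{proof}

We now pass from small classes to arbitrary ones. The proof begins with Dudley's packing argument \cite{Dudley}. A stronger form of the partition that it yields is due to Adams and Nobel \cite{AN}.

\begin{lemma}\label{lem_rich}
Let $\Ecal$ be a nonempty class of measurable sets in $(Z,P)$ with $\VC(\Ecal)\le d$, and let $\gamma\in(0,1/2)$.
\begin{enumerate}
\item Suppose that $[0,1]$ is not $d$-thin, and let $k$ be as in Lemma \ref{lem_small}(1). Then the finitely supported distributions $\nu$ with $\nu(E)\ge(P(E)-2\gamma)/k$ for all $E\in\Ecal$ form a set that is rich for $P$.
\item Suppose that $[0,1]$ is not a finite union of $d$-thin sets. Then the finitely supported distributions $\nu$ with $|\nu(E)-P(E)|\le2\gamma$ for all $E\in\Ecal$ form a set that is rich for $P$.
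\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Qcal$ be a finite Borel partition of $Z$. Fix $\eta\in(0,\gamma]$ that is at most $2^{-k}$ in case 1, and at most the number given by Lemma \ref{lem_small}(2) in case 2. Put $\rho=\gamma\eta$.

Suppose that $E_1,\ldots,E_N\in\Ecal$, with $N\ge2$, satisfy $P(E_i\triangle E_j)>\rho$ for $i\ne j$. A sample of $n=\lceil2\rho^{-1}\ln N\rceil$ points meets all these symmetric differences with probability at least $1-\binom N2e^{-\rho n}>0$. Only finitely many sets are involved, so this event is measurable. Sauer's lemma gives $N\le(n+1)^d$, which bounds $N$ in terms of $d$ and $\rho$. Take a maximal family with pairwise distances greater than $\rho$, and modify its members on sets of measure zero. We obtain Borel sets $B_1,\ldots,B_N$ such that every $E\in\Ecal$ has $P(E\triangle B_i)\le\rho$ for some $i$.

By a \emph{cell} we now mean a part of positive measure in the partition generated by $\Qcal$ and $B_1,\ldots,B_N$. Each cell $A$ is a standard Borel space, with the conditional distribution $P_A$. For $E\in\Ecal$, call $A$ \emph{high} if $P_A(E)\ge1-\eta$, \emph{low} if $P_A(E)\le\eta$, and \emph{mixed} otherwise. Each $B_i$ either contains $A$ or is disjoint from it, so a mixed cell has $P_A(E\triangle B_i)>\eta$ for every $i$. Consequently, for every $E\in\Ecal$, the mixed cells have total measure at most $\rho/\eta=\gamma$.

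By Claim \ref{claim_ops}, the two classes
\[
G_A=\{A\setminus E: A\text{ is high for }E\},\qquad G'_A=\{A\cap E: A\text{ is low for }E\}
\]
are $\eta$-small on $(A,P_A)$. Let $\nu_A$ be the distribution on $A$ given by Lemma \ref{lem_small}, applied to $G_A$ in case 1 and to $G_A,G'_A$ in case 2. The distribution $\nu=\sum_AP(A)\nu_A$ is finitely supported and agrees with $P$ on $\Qcal$. Fix $E\in\Ecal$.
\begin{itemize}
\item In case 1, every high cell has $\nu_A(E)\ge1/k$. The low and mixed cells contribute at most $\eta+\gamma\le2\gamma$ to $P(E)$, so the high cells have total measure at least $P(E)-2\gamma$. Hence $\nu(E)\ge(P(E)-2\gamma)/k$.
\item In case 2, the numbers $\nu_A(E)$ and $P_A(E)$ both lie in $[1-\gamma,1]$ on a high cell, and both lie in $[0,\gamma]$ on a low cell. These cells contribute at most $\gamma$ to $|\nu(E)-P(E)|$, and the mixed cells contribute at most $\gamma$ more.\qedhere
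\end{itemize}
\end{proof}

A Borel set of samples need not contain any product of sets of positive measure. Agreement with $P$ on a fine partition therefore does not control the probability of such a set. The last lemma overcomes this by changing the distribution one coordinate at a time and then averaging.

\begin{lemma}\label{lem_transfer}
Let $\Ccal$ be a convex set of finitely supported distributions on $Z$ that is rich for $P$. Then, for every $m$ and every Borel set $B\subseteq Z^m$,
\[
P^m(B)\le\sup_{\nu\in\Ccal}\nu^m(B).
\]
\end{lemma}

\begin{proof}
Let $f:Z\to[0,1]$ be Borel and let $\tau>0$. Applying richness to the partition into the sets $f^{-1}([i\tau,(i+1)\tau))$, we find $\nu\in\Ccal$ with
\begin{equation}\label{eq_one}
\int f\,d\nu\ge\int f\,dP-\tau .
\end{equation}
Fix $M\ge m$, and define a Borel function $\Phi:Z^M\to[0,1]$ by
\[
\Phi(z_1,\ldots,z_M)=\frac1{M^m}\sum_{i_1,\ldots,i_m\text{ distinct}}\mathbf 1_B(z_{i_1},\ldots,z_{i_m}).
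\]
We choose $\nu_1,\ldots,\nu_M\in\Ccal$ in turn. At step $i$, let $f(z)$ be the integral of $\Phi$ when the $i$-th coordinate is fixed at $z$, the earlier coordinates are drawn from $\nu_1\times\dots\times\nu_{i-1}$, and the later ones from $P^{M-i}$. This function is Borel, and we let $\nu_i$ satisfy (\ref{eq_one}) with $\tau=M^{-2}$. By Fubini's theorem for Borel functions, replacing $P$ by $\nu_i$ in the $i$-th coordinate lowers the integral of $\Phi$ by at most $M^{-2}$. After $M$ steps,
\[
\int\Phi\,d(\nu_1\times\dots\times\nu_M)\ge\frac{M(M-1)\cdots(M-m+1)}{M^m}\,P^m(B)-\frac1M .
\]
By convexity, $\nu=\frac1M\sum_i\nu_i$ belongs to $\Ccal$. Expanding $\nu^m$ and discarding the terms with a repeated index gives
\[
\nu^m(B)=\frac1{M^m}\sum_{i_1,\ldots,i_m}(\nu_{i_1}\times\dots\times\nu_{i_m})(B)\ge\int\Phi\,d(\nu_1\times\dots\times\nu_M).
\]
Letting $M\to\infty$ completes the proof.
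\end{proof}

\subsection{The first dimension in which ERM fails}

Say that \emph{ERM fails totally in dimension $d$} if the conclusion of Theorem \ref{thm_main}(1) holds. Say that \emph{the learning bounds hold in dimension $d$} if the conclusions of Theorems \ref{thm_main}(2) and \ref{thm_agnostic}(2) both hold.

We need one standard fact about forcing \cite{Kunen, Blass}. If $\kappa$ is a regular uncountable cardinal in a model of the generalized continuum hypothesis, then adding $\kappa$ random reals preserves cardinals, makes $\cont=\kappa$, and produces a Sierpi\'nski set of size $\kappa$.

\begin{corollary}\label{cor}
\begin{enumerate}
\item The conclusion of Theorem \ref{thm_BD} holds if and only if $[0,1]$ is the union of a chain of null sets.
\item If $\cov\le\aleph_d$, then ERM fails totally in dimension $d$. If $\cont\le\aleph_d$, it does so on a class of Borel sets.
\item If there is a Sierpi\'nski set of size at least $\aleph_{d+1}$, then the learning bounds hold in dimension $d$.
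\item Let $n\in\{1,2,\ldots\}\cup\{\infty\}$. If ZFC is consistent, it is consistent that the learning bounds hold in every dimension $d<n$, while ERM fails totally, on a class of Borel sets, in every finite dimension $d\ge n$.
\end{enumerate}
\end{corollary}

\begin{proof}
For part 1, the condition is equivalent to $1$-thinness by Theorem \ref{thm_chain}. If it holds, apply Theorem \ref{thm_main}(1). The class obtained has more than one member, so its dimension is exactly 1. If it does not hold, Theorem \ref{thm_main}(2) with $\epsilon=\delta=1/2$ rules out the conclusion of Theorem \ref{thm_BD}.

Part 2 follows from Theorem \ref{thm_cardinals}(1) and the proof of Theorem \ref{thm_main}(1). When $\cont\le\aleph_d$, the class consists of $[0,1]$ and countable sets. Part 3 follows from Theorems \ref{thm_cardinals}(3), \ref{thm_main}(2) and \ref{thm_agnostic}(2).

For part 4, add $\aleph_n$ random reals if $n$ is finite, and $\aleph_{\omega+1}$ random reals if $n=\infty$. Then apply parts 2 and 3.
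\end{proof}

For example, when $\cont=\aleph_2$ the first dimension of total failure is 2 if $\non<\cov$, and is 1 otherwise. In the first case, apply part 2 of the corollary, and Theorem \ref{thm_cardinals}(2) with $|Y_0|=\non$ and $Y_1=[0,1]$. In the second case, either $\cov=\aleph_1$ or $\non=\cont$, and each makes the interval $1$-thin. Kuratowski's theorem lies behind an earlier independence result in learning theory \cite{BHMSY}, which concerns expectation maximization rather than binary classification.

Why does the case $n=\infty$ not conflict with the ZFC example of \cite{CFR}? In that model, for large $m$, the set of samples on which their rule fails has outer probability 1 and small inner probability, so it is not measurable. Their example also shows that inner probability cannot be replaced by outer probability in our bounds.

The distinction matters for Pestov's question. His definition of a learning rule \cite{Pestov} requires the error to be a measurable function of the sample, for every target and distribution. The definition used in \cite{CFR} does not. With the requirement, the inner probability of failure is an ordinary probability. In the model with $n=\infty$, every consistent rule for every class of universally measurable sets of finite VC dimension is then PAC. So for learning rules in Pestov's sense, no example can be built in ZFC, provided that ZFC is consistent.

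We leave two matters open. We do not know whether $[0,1]$ can be a finite union of $d$-thin sets without being $d$-thin. Also, the constant $C_d$ comes from a compactness argument, and we have no explicit bound for it.

Finally, the failure in \cite{BD} is traced to a violation of Fubini's theorem in the square. In dimension $d$ the corresponding violation takes place in $[0,1]^{d+1}$. Let $G$ be a witness for $[0,1]$, choose $g(s)\in G$ containing each finite set $s$, and for $0\le i\le d$ put
\[
D_i=\big\{(y_0,\ldots,y_d): y_i\in g(s)\text{ for some }s\subseteq\{y_j: j\ne i\}\big\}.
\]
The coordinates of a point outside all the $D_i$ would form a shattered set of size $d+1$. So these sets cover the cube. Yet $D_i$ is null on every line parallel to the $i$-th axis, and hence they cannot all be measurable. The double sample argument integrates over $2m$ variables, with $m$ unbounded. Theorem \ref{thm_main} shows that whenever its conclusion fails in inner probability in dimension $d$, Fubini's theorem already fails, in this way, in $d+1$ variables.

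\end{document}
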